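\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,cite,url}

\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\newcommand{\F}{\mathbb{F}_q}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\tp}{^{\intercal}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Ropt}{R^{\Sigma}_{\rm opt}}
\newcommand{\Rdif}{R^{\Sigma}_{\rm diff}}

\begin{document}
\title{Distributed Matrix Multiplication\\ via Self-Orthogonal Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
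\maketitle

\begin{abstract}
Two correlated matrices $\bA,\bB\in\F^{m\times l}$ are compressed separately for a receiver that wants $\bA\tp\bB$. We give a family of structured codes that, for every source, matches or lowers Malak's K\"orner--Marton rates for inner, symmetric and square products. For tall matrices ($l$ fixed, $m\to\infty$) it determines the rate region up to an additive constant in the following setting. Let $\bA$ be uniform and $\bB=\bA+\bN$, where $\bN$ is independent of $\bA$ and has i.i.d.\ entries of full support and $q$-ary entropy $h$. If $h>1/2$, then a rate of $mlh+l^2+o(1)$ per encoder suffices, and no code can use less than $mlh$. For $l\geq2$ and $h<1$, earlier constructions leave a gap that is linear in $m$. Among codes that also convey $\bN$, as ours do, the threshold $1/2$ is sharp for $l\geq2$, and the additive term of the sum rate is optimal provided that no linear combination of the entries of a row of $\bN$ is uniform.
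\end{abstract}

\section{Introduction}
\label{sec:intro}
The product $\bA\tp\bB$ of two $m\times l$ matrices lists the inner products between the columns of $\bA$ and those of $\bB$. When the matrices are stored at different places and are strongly correlated, one hopes to pay only for their difference. K\"orner and Marton \cite{KM} showed how to do this when the difference itself is the target. Malak \cite{Malak24} extended their method to a single inner product, and to products that are known to be symmetric, by appending a few quadratic terms to each source.

Those terms work through polarization, which returns only the symmetric part of $\bA\tp\bB$. For a general product, the scheme of \cite{Malak24} conveys the sum of every column of $\bA$ with every column of $\bB$, and this reveals most of both matrices. We show that the antisymmetric part can often be had almost for free. The receiver of a K\"orner--Marton code sees two syndromes and uses only their difference. If the code is self-orthogonal, the two syndromes together supply what polarization misses.

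Our contributions are as follows.
\begin{itemize}
\item We give an achievable region for any bilinear map, any finite field and any source (Proposition~\ref{prop:general}). Its sum rate is at most those of \cite[Props.~1 and~3]{Malak24}, and is strictly below that of \cite[Prop.~5]{Malak24} except for degenerate sources (Corollary~\ref{cor:compare}).
\item Our main result (Proposition~\ref{prop:main}) concerns tall matrices whose difference $\bN$ has i.i.d.\ rows of full support. Under an entropy condition, which reads $h>1/2$ for i.i.d.\ entries, a general product can be computed at rate $H(\bN)+l^2+o(1)$ per encoder. If $\bA$ is uniform and independent of $\bN$, every code needs $H(\bN)$ per encoder.
\item For such uniform sources we prove two converses for arbitrary, possibly nonlinear, codes that also convey $\bN$. When $l=2$ or the columns of $\bN$ are independent, the entropy threshold is sharp (Proposition~\ref{prop:threshold} and Corollary~\ref{cor:threshold}). Under a non-uniformity assumption on $\bN$, the additive term $2l^2$ in the sum rate is also necessary (Proposition~\ref{prop:constant}).
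\end{itemize}

{\bf Connections to the state of the art.}
Recovering both matrices costs $H(\bA,\bB)$ \cite{SW}. Ahlswede and Han \cite{AH} combined that scheme with the linear code of \cite{KM}, and our code has their two-stage form. Han and Kobayashi \cite{HK} and Orlitsky and Roche \cite{OR} gave the standard lower bounds on the individual rates. Embedding a nonlinear function in an abelian group is due to Krithivasan and Pradhan \cite{KP}, and Zamir \cite{Zamir} observed that mixing sums with products can defeat structured codes.

The closest work is \cite{Malak24} and its journal version \cite{Malak26}. The latter treats square products over every field, lowers their rate with the Ahlswede--Han method, adds recursive uses of the inner product scheme, and proves a matching converse for independent uniform sources as $q\to\infty$. We credit to \cite[Thm.~3]{Malak26} the idea of first conveying half of the rows of each matrix, after which the rest can be handled linearly.\footnote{We describe \cite[Thm.~3 and Props.~5--7]{Malak26} from memory and have not rechecked their exact rate expressions. Our comparison in Section~\ref{sec:square} does not use those expressions. It bounds the rate of every code that conveys the variables in question.} In our terms this is the choice of one particular self-orthogonal subspace, spanned by coordinates. That subspace is a poor code, which causes a loss linear in $m$. Cai and Zhu \cite{CZ} determined the interactive information complexity of matrix multiplication up to a constant for independent uniform inputs, where there is no correlation to exploit.

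Several of our tools are classical. The inner product identity in \cite{Malak24}, which we generalize, has the form of Winograd's \cite{Winograd}. That random self-orthogonal codes are good goes back to \cite{MST} and underlies the quantum codes of \cite{CS}. We prove the version we need by the argument of the leftover hash lemma \cite{ILL}. The converses use the orthogonality relations of Weyl (Pauli) operators, written here in Fourier terms, and the use of inner products as extractors \cite{CG}.

{\bf Notation.}
The field size $q$ is any prime power. Logarithms, entropies and rates are in base $q$. We write $[l]=\{1,\dots,l\}$ and $x^+=\max\{x,0\}$, and ${\bm 1}_m$ is the all-ones column vector. The $j$th column of a matrix $\bA$ is $\bA_j$, and $\bA_J$ collects the columns in $J\subseteq[l]$. For even $m$, $\bA^{\rm up}$ and $\bA^{\rm lo}$ are the upper and lower halves of $\bA$, and ${\bm\Pi}$ is the permutation matrix that exchanges the halves. A block of $n$ independent copies of $X$ is $X^n=(X(1),\dots,X(n))$. We fix a nontrivial additive character $\chi$ of $\F$ and write $\langle\cdot,\cdot\rangle$ for the entrywise dot product. For a measure $p$ we put $\hat p(u)=\sum_x p(x)\chi(\langle u,x\rangle)$.

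\section{System Model and Main Results}
\label{sec:results}
Encoder~1 observes $\bA^n$ and encoder~2 observes $\bB^n$, where the pairs $(\bA(t),\bB(t))\in\F^{m\times l}\times\F^{m\times l}$ are i.i.d. Encoder $i$ sends a message $M_i$ with at most $q^{nR_i+o(n)}$ values. The code \emph{conveys} a function $Z$ of $(\bA,\bB)$ if $Z^n$ can be recovered from $(M_1,M_2)$ with error probability tending to zero as $n\to\infty$. The target is $\bD=\bA\tp\bB$. Let $\Ropt$ be the infimum of $R_1+R_2$ over codes that convey $\bD$.

\subsection{Distributed Computation of Bilinear Maps}
Let $\beta:\mathcal A\times\mathcal B\to\mathcal D$ be a bilinear map of finite-dimensional $\F$-spaces. Let $\cC\subseteq\mathcal A$ be a subspace and $L:\cC\to\mathcal B$ an injective linear map. We call $(\cC,L)$ \emph{admissible} if some function $Q:\cC\to\mathcal D$ satisfies
\begin{equation}
\label{eq:admissible}
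Q(x+x')=Q(x)+Q(x')+\beta(x,Lx')\qquad\text{for all }x,x'\in\cC .
\end{equation}
For odd $q$ this holds whenever $\beta(x,Lx')=\beta(x',Lx)$ on $\cC$, with $Q(x)=\beta(x,Lx)/2$. Thus polarization is required to work only on $\cC$. Choose complements $\mathcal A=\mathcal S_1\oplus\cC$ and $\mathcal B=\mathcal S_2\oplus L\cC$, and write
\begin{equation}
\label{eq:split}
\bA=S_1+X_1,\qquad \bB=S_2+LX_2,\qquad E=X_2-X_1,
\end{equation}
with $S_i\in\mathcal S_i$ and $X_i\in\cC$. We refer to $S_1$ and $S_2$ as the syndromes.

\begin{prop}
\label{prop:general}
{\bf (Computing a bilinear map from syndromes.)}
Let $(\bA,\bB)$ have any PMF on $\mathcal A\times\mathcal B$, let $\bD=\beta(\bA,\bB)$, and let $(\cC,L)$ be admissible. Put $\rho=H(E,\bD\mid S_1,S_2)$. Then $(S_1,S_2,E,\bD)$ can be conveyed at all rates with
\begin{equation}
\label{eq:region}
R_1\geq H(S_1\mid S_2)+\rho,\qquad R_2\geq H(S_2\mid S_1)+\rho,\qquad R_1+R_2\geq H(S_1,S_2)+2\rho .
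\end{equation}
\end{prop}
\begin{proof}
See Appendix~\ref{app:general}.
\end{proof}

To compare with \cite{Malak24}, let $\bU=\bA^{\rm lo}+\bB^{\rm up}$, $\bV=\bA^{\rm up}+\bB^{\rm lo}$ and $\bW=(\bA^{\rm lo})\tp\bA^{\rm up}+(\bB^{\rm up})\tp\bB^{\rm lo}$ for even $m$, and let $\tilde\bB_j=\bB_j{\bm 1}_l\tp$.

\begin{cor}
\label{cor:compare}
For every source PMF, Proposition~\ref{prop:general} gives the following sum rates for $\bD=\bA\tp\bB$.
\begin{itemize}
\item[(i)] Let $m$ be even, and suppose that $l=1$, or that $q$ is odd and $\bD$ is always symmetric. The sum rate is $2H(\bU,\bV,\bD)$. This is at most the rate $2H(\bU,\bV,\bW)$ of \cite[Props.~1 and~3]{Malak24}.
\item[(ii)] Let $q$ be odd. The sum rate is $2H(\{\bA+\tilde\bB_j\}_j,\bD)-H(\{\bA_j-\bA_l,\,\bB_j-\bB_l\}_j)$. The first term alone is at most the rate of \cite[Prop.~5]{Malak24}, so the improvement is strict unless all these column differences are deterministic.
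\item[(iii)] Let $m$ be even. The sum rate is $H(\bA^{\rm up},\bB^{\rm lo})+2H(\bU,\bD\mid\bA^{\rm up},\bB^{\rm lo})$. This is the half-row scheme mentioned in Section~\ref{sec:intro}.
\end{itemize}
\end{cor}
\begin{proof}
(i) Take $\cC=\F^{m\times l}$ and $L=-{\bm\Pi}$, so that $E$ is equivalent to $(\bU,\bV)$. For $l=1$ use $Q(x)=-(x^{\rm up})\tp x^{\rm lo}$. In the symmetric case use $\beta(a,b)=(a\tp b+b\tp a)/2$.

(ii) Take $\cC=\{c{\bm 1}_l\tp:c\in\F^m\}$ and $Lx=-x$. The syndromes are equivalent to the column differences. The variables $(S_1,S_2,E)$ and $\{\bA+\tilde\bB_j\}_j$ are linear functions of $(\bA,\bB)$ with the same kernel, so they are equivalent too. In (i) and (ii), the comparison holds because $\bD$ is a function of the variables decoded in \cite{Malak24}.

(iii) Take $\cC=\{x:x^{\rm up}=0\}$, $L=-{\bm\Pi}$ and $Q=0$.
\end{proof}

\subsection{Distributed Computation of Square Matrices}
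\label{sec:square}
We now choose $\cC$ to be a good code as well. Fix a symmetric invertible matrix $\bT\in\F^{m\times m}$ whose diagonal entries are all equal, and define the \emph{difference}
\[
\bN=\bT^{-1}\bB-\bA .
\]
The case $\bT=\bI$ is entrywise correlation. The case $\bT=-{\bm\Pi}$ is the crossed correlation of \cite[Cor.~1]{Malak24}, where $\bN$ is equivalent to $(\bU,\bV)$. We use two assumptions.
\begin{itemize}
\item[(A1)] The rows of $\bN$ are i.i.d.\ copies of a vector $\nu=(\nu_1,\dots,\nu_l)$ whose PMF $\mu$ is positive on all of $\F^l$.
\item[(A2)] $\bA$ is uniform on $\F^{m\times l}$ and independent of $\bN$.
\end{itemize}
Put $h_j=H(\nu_j\mid\nu_1,\dots,\nu_{j-1})$, so that $H(\bN)=m\sum_jh_j$, and let $j_0$ be an index with the smallest $h_j$. In asymptotic statements, $q$, $l$ and $\mu$ are fixed and $m\to\infty$, after the limit in $n$. Constants depend only on $q$, $l$ and $\mu$.

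\begin{prop}
\label{prop:main}
{\bf (Main result: general products at the rate of the difference.)}
Assume (A1).
\begin{itemize}
\item[(a)] Suppose that
\begin{equation}
\label{eq:condition}
h_j+h_k>1\qquad\text{for all }j\neq k .
\end{equation}
There is $c>0$ such that, for all large $m$, the pair $(\bN,\bD)$ can be conveyed with
\[
R_1=R_2=H(\bN)+l^2+e^{-cm}.
\]
If (A2) also holds, every code that conveys $\bD$ has $R_1,R_2\geq H(\bN)$. In particular,
\begin{equation}
\label{eq:sandwich}
2H(\bN)\leq\Ropt\leq2H(\bN)+2l^2+2e^{-cm}.
\end{equation}
\item[(b)] Whether or not \eqref{eq:condition} holds, $(\bN,\bD)$ can be conveyed with sum rate $2H(\bN)+m\Delta+o(m)$, where
\[
\Delta=\min_{0\leq s\leq1/2}\Big[(s-h_{j_0})^++\sum_{j\neq j_0}(1-s-h_j)^+\Big].
\]
\end{itemize}
\end{prop}
\begin{proof}
The achievability statements are proved in Appendix~\ref{app:main}. The lower bound follows from Proposition~\ref{prop:lower} below.
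\end{proof}

Achievability does not use (A2), so $\bA$ may be non-uniform and may depend on $\bN$. The first part of the next bound is known \cite{HK,OR}. The second part measures what a code loses by conveying a poor choice of syndromes.

\begin{prop}
\label{prop:lower}
{\bf (The cost of conveying functions of the individual sources.)}
Suppose that the PMF of $(\bA,\bB)$ is positive everywhere. Every code that conveys $\bD$ has $R_1\geq H(\bA\mid\bB)$ and $R_2\geq H(\bB\mid\bA)$. If it also conveys a function $S_1$ of $\bA$ and a function $S_2$ of $\bB$, then
\begin{equation}
\label{eq:cost}
R_1+R_2\geq H(S_1,S_2)+H(\bA\mid\bB,S_1)+H(\bB\mid\bA,S_2).
\end{equation}
\end{prop}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

For a comparison with earlier schemes, assume (A1) and (A2), $l\geq2$, $m$ even and $\bT\in\{\bI,-{\bm\Pi}\}$. Let the entries of $\bN$ be i.i.d.\ with entropy $h<1$. Then $\Delta=l(1/2-h)^+$.

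\emph{Column sums.} A code that conveys $\{\bA+\tilde\bB_j\}_j$, or that conveys the variables $(\bU,\bV)$ for every pair of a column of $\bA$ and a column of $\bB$, conveys the column differences of both matrices. By \eqref{eq:cost}, its sum rate is at least
\[
2H(\bN)+m\big[l-1-H(\nu_1-\nu_l,\dots,\nu_{l-1}-\nu_l)\big].
\]
The bracket is positive, since the difference of two i.i.d.\ non-uniform variables is not uniform. This bound holds however auxiliary variables or recursion are used. The rate of \cite[Prop.~5]{Malak24} itself is at least $2(H(\bA,\bB)-m)$, because the kernel in the proof of Corollary~\ref{cor:compare}(ii) has dimension $m$.

\emph{Half of the rows.} By \eqref{eq:cost}, a code that conveys $\bA^{\rm up}$ and $\bB^{\rm lo}$ has sum rate at least $ml(1+3h)/2$ if $\bT=-{\bm\Pi}$, and at least $ml(1+h)$ if $\bT=\bI$.

\emph{The hybrid scheme of \cite{Malak24}.} Its characteristic graph is complete for these sources, so its sum rate is at least $H(\bA,\bB)$.

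Each of these exceeds \eqref{eq:sandwich} by an amount linear in $m$ when $h>1/2$; see Table~\ref{tab:rates}. For doubly symmetric binary entries with crossover probability $p$, this range includes $0.1101\leq p<1/2$.

\begin{table}[t]
\centering
\caption{Sum rate divided by $ml$ as $m\to\infty$, for $l\geq2$, uniform $\bA$, and independent i.i.d.\ noise of full support and entropy $h$}
\label{tab:rates}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcc}
\hline
Scheme & Rate & At $h=1/2$\\
\hline
Square products, \cite[Prop.~5]{Malak24} (odd $q$) & $\geq1+2h$ & $\geq2$\\
Slepian--Wolf \cite{SW} & $1+h$ & $1.5$\\
Any code conveying $\bA^{\rm up}$ and $\bB^{\rm lo}$ & $\geq(1+3h)/2$ & $\geq1.25$\\
Proposition~\ref{prop:main} & $h+\max\{h,1/2\}$ & $1$\\
Lower bound for all codes & $2h$ & $1$\\
\hline
\end{tabular}
\end{table}

When the difference is very sparse, a direct use of the embedding idea of \cite{KP} does better than Proposition~\ref{prop:main}(b). We record it for completeness.

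\begin{prop}
\label{prop:sparse}
{\bf (Sparse differences.)}
Let $\bT=\bI$, let the source be arbitrary, and let $w$ be the expected number of nonzero rows of $\bN$. Then $(\bN,\bD)$ can be conveyed with sum rate $2H(\bN)+2lw+l^2$.
\end{prop}
\begin{proof}
Replace each row $a\in\F^l$ by its indicator vector $e_a\in\mathbb F_3^{q^l}$. The vector $e_b-e_a$ is zero if $a=b$, and determines $(a,b)$ otherwise. The list of these $m$ vectors is therefore equivalent to $\bN$ together with the rows of $\bA$ at which $\bN$ is nonzero. It has entropy at most $H(\bN)+lw$, and it determines $\bA\tp\bN$. Convey it by Lemma~\ref{lem:km} of Appendix~\ref{app:general}, and let encoder~1 also send $\bA\tp\bA$.
\end{proof}

For doubly symmetric binary entries this rate is at most $2H(\bN)+2ml^2p+l^2$. Its ratio to the lower bound $2H(\bN)$ tends to one when $m\to\infty$ and then $p\to0$.

\subsection{Limits of Codes That Convey the Difference}
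Let $\Rdif\geq\Ropt$ be the infimum of $R_1+R_2$ over all codes that convey $(\bN,\bD)$. No algebraic structure is assumed. This class contains the codes of Propositions~\ref{prop:main} and~\ref{prop:sparse}, and, for $\bT=-{\bm\Pi}$, those of \cite[Props.~1 and~3]{Malak24}. For $r\geq1$ put
\[
\gamma(r)=\log\sum_{u\in\F^l}|\hat\mu(u)|^r .
\]
Under (A1) we have $|\hat\mu(u)|<1$ for $u\neq0$, so $\gamma(r)\to0$ as $r\to\infty$.

\begin{prop}
\label{prop:threshold}
{\bf (A linear penalty below the threshold.)}
Assume (A1) and (A2). For every $m$, every nonempty $J\subseteq[l]$ of even size, and every real $r\geq1$,
\begin{equation}
\label{eq:penalty}
\Rdif\geq2H(\bN)+\frac{2m}{r+1}\Big(\frac{|J|}{2}-H(\nu_J)-\gamma(r)\Big).
\end{equation}
\end{prop}
\begin{proof}
See Appendix~\ref{app:threshold}.
\end{proof}

\begin{prop}
\label{prop:constant}
{\bf (The additive term.)}
Assume (A1) and (A2), and suppose that $\sum_jv_j\nu_j$ is not uniform on $\F$ for any $v\in\F^l$. Then
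\[
\Rdif\geq2H(\bN)+2l^2-O(1/m).
\]
\end{prop}
\begin{proof}
See Appendix~\ref{app:constant}.
\end{proof}

\begin{cor}
\label{cor:threshold}
Assume (A1) and (A2).
\begin{itemize}
\item[(i)] If $l=2$, or if $\nu_1,\dots,\nu_l$ are independent, then $\Rdif=2H(\bN)+o(m)$ if and only if $h_j+h_k\geq1$ for all $j\neq k$.
\item[(ii)] Under \eqref{eq:condition} and the hypothesis of Proposition~\ref{prop:constant}, $\Rdif=2H(\bN)+2l^2+O(1/m)$.
\end{itemize}
\end{cor}
\begin{proof}
(i) If all $h_j+h_k\geq1$, the choice $s=\min\{h_{j_0},1/2\}$ gives $\Delta=0$. Otherwise some $J=\{j,k\}$ has $H(\nu_J)=h_j+h_k<1$, and we apply \eqref{eq:penalty} with a large fixed $r$. Part (ii) combines Propositions~\ref{prop:main}(a) and~\ref{prop:constant}.
\end{proof}

For $l=1$ condition \eqref{eq:condition} is empty. Part (ii) then shows that, for doubly symmetric binary pairs with $p\notin\{0,1/2,1\}$, the inner product rate of \cite[Cor.~1]{Malak24} is optimal to within $O(1/m)$ among codes that convey $(\bU,\bV)$.

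{\bf Discussion.}
Under (A1), (A2) and \eqref{eq:condition}, the rate region of a general product of tall matrices is now known to within $l^2+o(1)$ symbols per encoder, with no restriction on the code. Propositions~\ref{prop:threshold} and~\ref{prop:constant}, in contrast, concern only codes that convey $\bN$. We do not know whether other codes reach $2H(\bN)+o(m)$ below the threshold. Our bounds on $\Rdif$ there also differ in the coefficient of $m$. Finally, when $l$ is comparable to $m$ the term $l^2$ is of leading order, and we make no claim of optimality.

\appendix

\subsection{Proof of Proposition~\ref{prop:general}}
\label{app:general}
We use the K\"orner--Marton code with side information at the receiver \cite{KM,AH,HK}.

\begin{lem}
\label{lem:km}
Let $(Z_1,Z_2,S)$ be a finite memoryless source, with $Z_1,Z_2$ in a vector space over a finite field. If encoder $i$ knows $Z_i^n$ and the receiver knows $S^n$, then $Z_1+Z_2$ can be conveyed with $R_1=R_2=H(Z_1+Z_2\mid S)$.
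\end{lem}
\begin{proof}
Both encoders apply the same uniformly random linear map of rate $H(Z_1+Z_2\mid S)+2\epsilon$. The receiver adds the outputs and looks for a preimage whose conditional probability given $S^n$ is at least $q^{-n(H(Z_1+Z_2\mid S)+\epsilon)}$. The true sum qualifies with probability tending to one. By the union bound, another candidate has the same image with probability $O(q^{-n\epsilon})$. Fix a good map and let $\epsilon\to0$ slowly.
\end{proof}

Equation \eqref{eq:admissible} with $x=-X_1$ and $x'=X_2$ gives $\beta(X_1,LX_2)=Q(-X_1)+Q(X_2)-Q(E)$. By bilinearity,
\[
\beta(S_1,LX_2)=\beta(S_1,LX_1)+\beta(S_1,LE),\qquad\beta(X_1,S_2)=\beta(X_2,S_2)-\beta(E,S_2).
\]
Expanding $\bD=\beta(S_1+X_1,S_2+LX_2)$, we obtain
\begin{equation}
\label{eq:identity}
\bD=W_1+W_2+\big[\beta(S_1,S_2)+\beta(S_1,LE)-\beta(E,S_2)-Q(E)\big],
\end{equation}
where $W_1=\beta(S_1,LX_1)+Q(-X_1)$ depends only on $\bA$, and $W_2=\beta(X_2,S_2)+Q(X_2)$ depends only on $\bB$.

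{\bf Encoding:} The encoders describe $S_1$ and $S_2$ by a Slepian--Wolf code. This needs rates at least $H(S_1\mid S_2)$ and $H(S_2\mid S_1)$, with sum at least $H(S_1,S_2)$ \cite{SW}. They also apply Lemma~\ref{lem:km} to $Z_1=(-X_1,W_1)$ and $Z_2=(X_2,W_2)$, with $S=(S_1,S_2)$.

{\bf Decoding:} The receiver recovers the syndromes, then $(E,W_1+W_2)$, and then $\bD$ from \eqref{eq:identity}. Given the syndromes, \eqref{eq:identity} is a bijection between $(E,W_1+W_2)$ and $(E,\bD)$. The second stage therefore costs each encoder $\rho$, which gives \eqref{eq:region}.

\subsection{Proof of Proposition~\ref{prop:main}}
\label{app:main}
Let $m\geq4$ and $b(x,y)=x\tp\bT y$ on $\F^m$. Let $\mathcal O=\{g:g\tp\bT g=\bT\}$ be the isometry group of $b$, and let $V^\perp$ denote the orthogonal space of $V$ under $b$. For even $q$, the symmetry and constant diagonal of $\bT$ give $b(x,x)=T_{11}({\bm 1}_m\tp x)^2$. So in that case $b(x,x)=0$ on the hyperplane $\mathcal H=\{x:{\bm 1}_m\tp x=0\}$.

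\begin{lem}
\label{lem:orbit}
If $u\in\F^m$ is not a multiple of ${\bm 1}_m$, then $\{g\tp u:g\in\mathcal O\}$ has at least $q^{m-2}$ elements.
\end{lem}
\begin{proof}
Put $w=\bT^{-1}u$, so that $b(w,v)=u\tp v$. Since $g\tp u=\bT g^{-1}w$, it suffices to bound the orbit of $w$ under $\mathcal O$.

Let $q$ be even. For $v\in\mathcal H$ and $\lambda\in\F$, the map $x\mapsto x+\lambda b(x,v)v$ is an isometry. If $u\tp v\neq0$, a suitable $\lambda$ sends $w$ to $w+v$. The functional $u\tp v$ does not vanish identically on $\mathcal H$, so there are $q^{m-1}-q^{m-2}\geq q^{m-2}$ such $v$.

Let $q$ be odd. If $b(v,v)\neq0$ and $u\tp v\neq0$, the reflection $x\mapsto x-2b(x,v)v/b(v,v)$ moves $w$ by a nonzero multiple of $v$. Different lines $\F v$ give different images. A nondegenerate quadratic form in $m$ variables has at most $q^{m-1}+q^{m/2}$ zeros \cite[Thms.~6.26 and~6.27]{LN}. So the number of such $v$ is at least $q^m-2q^{m-1}-q^{m-2}\geq(q-1)q^{m-2}$, and they lie on at least $q^{m-2}$ lines.
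\end{proof}

\begin{lem}
\label{lem:syndrome}
Assume (A1), and fix $j\in[l]$ and $\epsilon\in(0,h_j)$. There is $c>0$ such that the following holds for all large $m$. If $V\subseteq\F^m$ is a subspace of codimension $d\leq(h_j-\epsilon)m$ and $g$ is uniform on $\mathcal O$, then
\[
\Ex_g\big[d-H(\bN_j\bmod gV\mid\bN_1,\dots,\bN_{j-1})\big]\leq e^{-cm}.
\]
For arbitrary $d$, the left side is at most $(d-h_jm)^++\epsilon m+2$.
\end{lem}
\begin{proof}
Let $p_z$ be the PMF of $\bN_j$ given that the earlier columns equal $z$. It is a product of $m$ PMFs from a fixed finite family of positive PMFs on $\F$. Hence there is a constant $\theta<1$ with $|\hat p_z(\lambda{\bm 1}_m)|\leq\theta^m$ for all $\lambda\neq0$.

Let $\sigma_z$ be the restriction of $p_z$ to $\{x:p_z(x)\leq q^{-m(h_j-\epsilon/2)}\}$, and let $\tau_z$ be the mass removed. By Hoeffding's inequality for the i.i.d.\ rows, $\Ex_z\tau_z$ is exponentially small in $m$. Parseval's identity gives
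\[
\sum_{u\in\F^m}|\hat\sigma_z(u)|^2=q^m\sum_x\sigma_z(x)^2\leq q^{m-m(h_j-\epsilon/2)}.
\]

Let $V^\circ=\{u:u\tp x=0\text{ for all }x\in V\}$, which has $q^d$ elements. The characters of $\F^m/gV$ correspond to the $u$ with $g\tp u\in V^\circ$. Let $\delta_{g,z}$ be the total variation distance between the image of $p_z$ in this quotient and the uniform PMF. By Cauchy--Schwarz and Parseval on the quotient,
\[
2\delta_{g,z}\leq2\tau_z+\Big(\sum_{u\neq0:\;g\tp u\in V^\circ}|\hat\sigma_z(u)|^2\Big)^{1/2}.
\]
The vector $g\tp u$ is uniform on the orbit of $u$. By Lemma~\ref{lem:orbit}, $\Pb(g\tp u\in V^\circ)\leq q^{d-m+2}$ unless $u$ is a multiple of ${\bm 1}_m$. Each nonzero multiple of ${\bm 1}_m$ has $|\hat\sigma_z(u)|\leq\theta^m+\tau_z$. Jensen's inequality now gives
\[
2\,\Ex_g\delta_{g,z}\leq2\tau_z+q^{1-\epsilon m/4}+\sqrt q\,(\theta^m+\tau_z).
\]
So $\bar\delta=\Ex_{g,z}\delta_{g,z}$ is exponentially small. By maximal coupling and Fano's inequality, a PMF on $q^d$ points at distance $\delta$ from uniform has entropy at least $d-d\delta-H({\rm Bern}(\delta))$. By concavity, the expected deficit is at most $m\bar\delta+H({\rm Bern}(\bar\delta))$, which proves the first claim.

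If $d>(h_j-\epsilon)m$, apply the first claim to a subspace $V'\supseteq V$ of codimension $\lfloor(h_j-\epsilon)m\rfloor$. The second claim follows because $\bN_j\bmod gV$ determines $\bN_j\bmod gV'$.
\end{proof}

{\bf The code.}
Fix $s\in[0,1/2]$ and put $k=(\lfloor sm\rfloor-1)^+\leq m/2-1$. There is a $k$-dimensional subspace $V_0\subseteq V_0^\perp$. Indeed, if $V\subseteq V^\perp$ has dimension $i<k$, a complement of $V$ in $V^\perp$ has dimension $m-2i\geq3$. By the Chevalley--Warning theorem it contains a nonzero $v$ with $b(v,v)=0$, and we may add $v$ to $V$.

Put $V_{j_0}=V_0^\perp\cap\mathcal H$ and $V_j=V_0$ for $j\neq j_0$. Their codimensions satisfy
\begin{equation}
\label{eq:codim}
d_{j_0}\leq sm+1,\qquad d_j\leq(1-s)m+2\quad(j\neq j_0).
\end{equation}
For $g\in\mathcal O$, define $\cC=\{x\in\F^{m\times l}:x_j\in gV_j\text{ for all }j\}$ and $Lx=\bT x$.

This pair is admissible for $\beta(a,a')=a\tp a'$. For $x,x'\in\cC$, the $(i,j)$ entry of $x\tp\bT x'$ is $b(x_i,x'_j)$, which vanishes unless $i=j=j_0$. So we need only a scalar function on $gV_{j_0}$ whose polarization is $b$. For odd $q$ take $b(y,y)/2$. For even $q$, the form $b$ is alternating on $gV_{j_0}$. In a basis $(e_i)$ of that space we take $\sum_iy_ie_i\mapsto\sum_{i<i'}b(e_i,e_{i'})y_iy_{i'}$.

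{\bf The rates.}
Choose $\mathcal S_2=\bT\mathcal S_1$ in \eqref{eq:split}. Then $\bN=\bar\bN+E$, where $\bar\bN=\bT^{-1}S_2-S_1\in\mathcal S_1$ represents $\bN\bmod\cC$ and $E\in\cC$. In particular $E$ is a function of $\bN$, and
\[
H(S_1\mid S_2),\,H(S_2\mid S_1)\leq H(\bar\bN),\qquad H(S_1,S_2)\leq\sum_jd_j+H(\bar\bN),\qquad\rho\leq H(\bN)-H(\bar\bN)+l^2 .
\]
By Proposition~\ref{prop:general}, $(\bN,\bD)$ can be conveyed with
\[
R_1=R_2=H(\bN)+l^2+\tfrac12\Lambda(g),\qquad\Lambda(g)=\sum_jd_j-H(\bar\bN)\geq0 .
\]
By the chain rule, and since conditioning reduces entropy,
\[
\Lambda(g)\leq\sum_j\big[d_j-H(\bN_j\bmod gV_j\mid\bN_1,\dots,\bN_{j-1})\big].
\]

For part (a), choose $s\in[0,1/2]$ with $s<h_{j_0}$ and $1-s<h_j$ for all $j\neq j_0$. If $l=1$, take $s=0$. If $l\geq2$, such an $s$ exists because \eqref{eq:condition} gives $1-h_j<\min\{h_{j_0},1/2\}$ for $j\neq j_0$. By \eqref{eq:codim} and the first claim of Lemma~\ref{lem:syndrome}, $\Ex_g\Lambda(g)$ is exponentially small. Some $g$ is at least as good as the average.

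For part (b), take the minimizing $s$. The second claim of Lemma~\ref{lem:syndrome} gives $\Ex_g\Lambda(g)\leq m\Delta+l(\epsilon m+4)$ for every small $\epsilon>0$ and all large $m$.

\subsection{Proof of Proposition~\ref{prop:lower}}
\label{app:lower}
Let $\pi=\min_{a,b}\Pb(\bB=b\mid\bA=a)>0$, let $P_e$ be the error probability, and put $U_t=(M_1,\{\bB(t')\}_{t'\neq t})$. Let $\hat\bD_t(U_t,b)$ be the $t$th output of the receiver when $\bB(t)$ is replaced by $b$. Given $\bA(t)$, the variables $\bB(t)$ and $U_t$ are independent. Hence
\[
P_e\geq\pi\sum_b\Pb\big(\hat\bD_t(U_t,b)\neq\bA(t)\tp b\big).
\]
The map $b\mapsto a\tp b$ determines $a$, so $U_t$ determines $\bA(t)$ with error probability at most $P_e/\pi$. By Fano's inequality, $H(\bA^n\mid M_1,\bB^n)\leq\sum_tH(\bA(t)\mid U_t)=o(n)$. It follows that
\[
H(M_1\mid\bB^n,S_1^n)\geq nH(\bA\mid\bB,S_1)-o(n),
\]
and likewise for $M_2$. Constant $S_1$ and $S_2$ give the individual bounds. If $(S_1,S_2)$ is conveyed, then
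\begin{align*}
H(M_1,M_2)&\geq nH(S_1,S_2)+H(M_1,M_2\mid S_1^n,S_2^n)-o(n)\\
&\geq nH(S_1,S_2)+H(M_1\mid\bB^n,S_1^n)+H(M_2\mid\bA^n,S_2^n)-o(n),
\end{align*}
which gives \eqref{eq:cost}.

\subsection{Proof of Proposition~\ref{prop:threshold}}
\label{app:threshold}
We may regard encoder~2 as observing $\bY=\bT^{-1}\bB=\bA+\bN$, so that $\bD=\bA\tp\bT\bY$. In this proof $A$, $N$ and $Y$ denote the length-$n$ blocks, which lie in $\mathcal V=(\F^{m\times l})^n$. Averages $\Ex_a,\Ex_x,\dots$ over lowercase variables are uniform, and $\Pb(F)=|F|/|\mathcal V|$ for $F\subseteq\mathcal V$. Put
\[
H=H(\bN),\qquad H_0=H(\bN_{J^c}\mid\bN_J)=H-mH(\nu_J),\qquad d=nm|J|/2 .
\]

Split $J$ into ordered pairs. Write $a\in\mathcal V$ as $(x,y,w)$, where $x\in\F^d$ lists the first column of every pair at every time, $y\in\F^d$ lists the second columns, and $w$ lists the columns outside $J$. Let $\tilde\bT$ be the $d\times d$ block diagonal matrix with blocks $\bT$, and define the bilinear form
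\[
f(a,a')=x\tp\tilde\bT y' .
\]
Then $f(A,Y)$ is a sum of entries of $\bD^n$, so the receiver recovers both $N$ and $f(A,Y)$ with probability tending to one. Let $\varphi_i$ be encoder $i$, let $K_i\leq|\mathcal V|$ be the number of messages it uses, and fix $\epsilon>0$.

{\bf Step 1: cutting the fibres into cells.}
Call a message $\sigma$ \emph{heavy} for $(x,y)$ if $\Pb(\varphi_1(A)=\sigma\mid A_J=(x,y))>q^{-n(H_0-\epsilon)}$. At most $q^{n(H_0-\epsilon)}$ messages are heavy for each $(x,y)$, and none is heavy if $J=[l]$.

Suppose that $\varphi_1(A)$ is heavy for $A_J$ and that decoding succeeds. Then $N_{J^c}$ lies in a list of at most $q^{n(H_0-\epsilon)}$ values determined by $(A_J,Y)$. By (A2), $(A_J,Y_{J^c})$ is independent of $N$, so the law of $N_{J^c}$ given $(A_J,Y)$ is its law given $N_J$. With probability tending to one, the realized value has conditional probability at most $q^{-n(H_0-\epsilon/2)}$. Hence $\varphi_1(A)$ is heavy for $A_J$ with probability at most $q^{-n\epsilon/2}+o(1)$.

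Delete every $a=(x,y,w)$ for which $\varphi_1(a)$ is heavy for $(x,y)$. Cut what remains of each fibre of $\varphi_1$ into cells of size $\lceil|\mathcal V|/K_1\rceil$ and at most one smaller cell. Call the resulting family $\mathcal F$. Cut the fibres of $\varphi_2$ in the same way, with $K_2$ and without deletion, to obtain $\mathcal G$. For all $F\in\mathcal F$, $G\in\mathcal G$ and $(x,y)$,
\begin{equation}
\label{eq:cells}
|\mathcal F|\leq2K_1,\quad|\mathcal G|\leq2K_2,\quad\Pb(F)\leq\frac2{K_1},\quad\Pb(G)\leq\frac2{K_2},\quad\Ex_w1_F(x,y,w)\leq q^{-n(H_0-\epsilon)}.
\end{equation}
For $z\in\mathcal V$ define
\[
\Gamma_{F,G}(z)=\Ex_a\,1_F(a)1_G(a+z)\chi(f(a,a+z)),\qquad\Phi(z)=\sum_{F,G}|\Gamma_{F,G}(z)|^2,
\]
and expand $\Phi(z)=\sum_{u\in\mathcal V}\phi_u\chi(\langle u,z\rangle)$.

{\bf Step 2: a reliable code makes $\Ex\Phi(N)$ large.}
Each pair $(F,G)$ determines both messages, and hence the receiver's estimates $z_{F,G}$ of $N$ and $f_{F,G}$ of $f(A,Y)$. Let $P$ be the PMF of $N$, and let $\mathcal P$ be the set of pairs with $P(z_{F,G})\leq q^{-n(H-\epsilon)}$. Let $\Omega$ be the event that $A$ is not deleted, $N$ is decoded correctly, and $P(N)\leq q^{-n(H-\epsilon)}$. Writing $\hat f$ for the estimate of $f(A,Y)$, we have
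\[
\sum_{(F,G)\in\mathcal P}P(z_{F,G})\,\chi(-f_{F,G})\,\Gamma_{F,G}(z_{F,G})=\Ex\big[1_\Omega\,\chi(f(A,Y)-\hat f)\big]\longrightarrow1 .
\]
For large $n$, the Cauchy--Schwarz inequality therefore gives
\begin{equation}
\label{eq:step2}
\frac14\leq\Big(\sum_{\mathcal P}P(z_{F,G})\Big)\Big(\sum_{\mathcal P}P(z_{F,G})|\Gamma_{F,G}(z_{F,G})|^2\Big)\leq4K_1K_2\,q^{-n(H-\epsilon)}\,\Ex\Phi(N).
\end{equation}

{\bf Step 3: the sum of the Fourier coefficients.}
Let $e_1(a,c)$ be the indicator that $a$ and $a+c$ lie in a common cell of $\mathcal F$, and define $e_2$ from $\mathcal G$ in the same way. Bilinearity gives $f(a+c,a'+c)-f(a,a')=f(a+c,c)+f(c,a')$. Expanding the squares in $\Phi$, we get
\[
\Phi(z)=\Ex_c\Ex_a\,\psi_{1,c}(a)\,\psi_{2,c}(a+z),
\]
where $\psi_{1,c}(a)=e_1(a,c)\chi(-f(a+c,c))$ and $\psi_{2,c}(a')=e_2(a',c)\chi(-f(c,a'))$. For fixed $c$ the inner average is a correlation. By Parseval and Cauchy--Schwarz, the absolute values of its Fourier coefficients sum to at most $(\Ex_ae_1(a,c)\,\Ex_ae_2(a,c))^{1/2}$. Moreover $\Ex_{a,c}e_1(a,c)=\sum_F\Pb(F)^2\leq2/K_1$, and similarly for $e_2$. Applying Cauchy--Schwarz in $c$,
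\begin{equation}
\label{eq:step3}
\sum_u|\phi_u|\leq2(K_1K_2)^{-1/2}.
\end{equation}

{\bf Step 4: the largest Fourier coefficient.}
Since $\Phi\geq0$, we have $|\phi_u|\leq\phi_0=\Ex_z\Phi(z)$. This step is where the lack of symmetry of $f$ is used. Fix $F$ and $G$, and expand in the variables $(y,w)$:
\begin{align*}
1_F(x,y,w)\chi(x\tp\tilde\bT y)&=\sum_{\xi,\omega}\alpha(x;\xi,\omega)\chi(-\xi\tp y-\omega\tp w),\\
1_G(x,y,w)&=\sum_{\xi,\omega}\alpha'(x;\xi,\omega)\chi(\xi\tp y+\omega\tp w).
\end{align*}
For $z=(z_x,z_y,z_w)$ this gives
\[
\Gamma_{F,G}(z)=\Ex_x\sum_{\xi,\omega}\alpha(x;\xi,\omega)\,\alpha'(x+z_x;\xi,\omega)\,\chi\big((\xi+\tilde\bT x)\tp z_y+\omega\tp z_w\big).
\]
Apply Parseval in $(z_y,z_w)$, with $\eta=\xi+\tilde\bT x$, and then Cauchy--Schwarz in $x$:
\[
\Ex_{z_y,z_w}|\Gamma_{F,G}(z)|^2\leq\sum_{\eta,\omega}\Big(\Ex_x|\alpha(x;\eta-\tilde\bT x,\omega)|^2\Big)\Big(\Ex_x|\alpha'(x+z_x;\eta-\tilde\bT x,\omega)|^2\Big).
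\]
Put $\kappa(\omega)=\Ex_x\sum_\xi|\alpha(x;\xi,\omega)|^2$, and define $\kappa'$ from $\alpha'$ in the same way. When $x$ and $z_x$ are independent and uniform, so are $x+z_x$ and $\eta-\tilde\bT x$. The average of the second factor over $z_x$ is therefore $q^{-d}\kappa'(\omega)$, for every $\eta$. The first factor sums over $\eta$ to $\kappa(\omega)$. By Parseval and \eqref{eq:cells},
\[
\kappa(\omega)=\Ex_{x,y}\big|\Ex_w1_F(x,y,w)\chi(\omega\tp w)\big|^2\leq q^{-n(H_0-\epsilon)}\Pb(F),\qquad\sum_\omega\kappa'(\omega)=\Pb(G).
\]
So $\Ex_z|\Gamma_{F,G}(z)|^2\leq q^{-d-n(H_0-\epsilon)}\Pb(F)\Pb(G)$. Summing over the cells,
\begin{equation}
\label{eq:step4}
\max_u|\phi_u|\leq q^{-d-n(H_0-\epsilon)}.
\end{equation}

{\bf Step 5: interpolation.}
The block $N$ has $nm$ i.i.d.\ rows, so $\sum_u|\hat P(u)|^r=q^{nm\gamma(r)}$. By H\"older's inequality, \eqref{eq:step3} and \eqref{eq:step4},
\begin{align*}
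\Ex\Phi(N)\leq\sum_u|\phi_u||\hat P(u)|&\leq\Big(\sum_u|\phi_u||\hat P(u)|^r\Big)^{1/r}\Big(\sum_u|\phi_u|\Big)^{1-1/r}\\
&\leq2\,q^{[nm\gamma(r)-d-n(H_0-\epsilon)]/r}\,(K_1K_2)^{-(r-1)/(2r)}.
\end{align*}
Insert this in \eqref{eq:step2}, take logarithms and multiply by $r/n$. Letting $n\to\infty$ and then $\epsilon\to0$, we obtain
\[
\frac{r+1}{2}(R_1+R_2)\geq rH+H_0+\frac{m|J|}{2}-m\gamma(r).
\]
Since $H_0=H-mH(\nu_J)$, this is \eqref{eq:penalty}.

\subsection{Proof of Proposition~\ref{prop:constant}}
\label{app:constant}
Write $D(a,\bN)=a\tp\bT(a+\bN)$. We first prove a single-letter bound.

\begin{lem}
\label{lem:extract}
Under the hypotheses on $\mu$ in Proposition~\ref{prop:constant}, there is a constant $c_0$ such that every random matrix $X\in\F^{m\times l}$ independent of $\bN$ satisfies
\[
H(D(X,\bN)\mid\bN)\geq l^2-\frac{c_0}{m}(1+\kappa),\qquad\text{where }\kappa=ml-H(X+\bN).
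\]
\end{lem}
\begin{proof}
Let $h_*=\max_vH(\sum_jv_j\nu_j)<1$, $\eta=(1-h_*)/2$ and $\theta=\max_{u\neq0}|\hat\mu(u)|<1$. Choose a constant $\epsilon>0$ so small that the set $\mathcal Z$ of $z\in\F^m$ for which $\bT z$ has Hamming weight at most $\epsilon m$ has at most $q^{\eta m}$ elements.

Fix $v\in\F^l\setminus\{0\}$ and $z_0\in\F^m$, and let $\pi=\Pb(Xv\in z_0+\mathcal Z)$. Conditioning on whether this event occurs,
\[
H((X+\bN)v)\leq1+\pi(\eta+h_*)m+(1-\pi)m=m+1-\pi\eta m .
\]
Since $H(X+\bN)\leq m(l-1)+H((X+\bN)v)$, we get $\pi\leq(1+\kappa)/(\eta m)$. Call $a$ and $a'$ \emph{close} if $(a-a')v\in\mathcal Z$ for some $v\neq0$. An independent copy $X'$ of $X$ is then close to $X$ with probability at most $q^l(1+\kappa)/(\eta m)$.

Suppose that $a$ and $a'$ are not close. For every nonzero $\Theta\in\F^{l\times l}$, the matrix $\bT(a-a')\Theta$ has more than $\epsilon m$ nonzero rows. The equation $D(a,\bN)=D(a',\bN)$ prescribes the value of $(a-a')\tp\bT\bN$. By Fourier inversion, its probability is at most
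\[
q^{-l^2}\sum_\Theta\big|\Ex\chi(\langle\bT(a-a')\Theta,\bN\rangle)\big|\leq q^{-l^2}+\theta^{\epsilon m}.
\]
Shannon entropy is at least collision entropy, so by Jensen's inequality
\[
H(D(X,\bN)\mid\bN)\geq-\log\Pb\big(D(X,\bN)=D(X',\bN)\big)\geq l^2-\frac{q^{l^2}}{\ln q}\Big(\theta^{\epsilon m}+\frac{q^l(1+\kappa)}{\eta m}\Big).
\]
This proves the lemma, because $m\theta^{\epsilon m}$ is bounded.
\end{proof}

Consider a code that conveys $(\bN,\bD)$, and let $\bY=\bA+\bN$. The block $\bN^n$ is independent of $\bY^n$ and can be recovered from $(M_1,\bY^n)$. Hence $H(M_1\mid\bY^n)\geq nH(\bN)-o(n)$, and
\begin{equation}
\label{eq:leak}
I(M_1;\bY^n)\leq n(R_1-H(\bN))+o(n).
\end{equation}
Let $\tilde\bN^n$ be a copy of $\bN^n$ independent of everything else, and put
\[
\tilde\bY^n=\bA^n+\tilde\bN^n,\qquad U_t=(M_1,\bD^{t-1},\bN^{t-1},\tilde\bY^{t-1}).
\]
The noise matrices at times $t,\dots,n$ are independent of $(\bA(t),U_t)$. By Fano's inequality and the chain rule,
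\begin{equation}
\label{eq:R2}
nR_2+o(n)\geq H(\bN^n,\bD^n\mid M_1)\geq nH(\bN)+\sum_tH(\bD(t)\mid\bN(t),U_t).
\end{equation}
The matrices $\tilde\bY(t)$ are i.i.d.\ and uniform, and $\bN^n$ is independent of $(M_1,\tilde\bY^n)$. Therefore
\begin{equation}
\label{eq:deficit}
\sum_t\big[ml-H(\tilde\bY(t)\mid U_t)\big]\leq I(M_1,\bD^n,\bN^n;\tilde\bY^n)\leq I(M_1;\tilde\bY^n)+nl^2=I(M_1;\bY^n)+nl^2 .
\end{equation}
Apply Lemma~\ref{lem:extract} to the law of $\bA(t)$ given each value of $U_t$, and average. With \eqref{eq:leak}--\eqref{eq:deficit}, this yields
\[
R_2-H(\bN)\geq l^2-\frac{c_0}{m}\big(1+l^2+R_1-H(\bN)\big).
\]
We have $\bD\tp=\bY\tp\bT(\bY-\bN)$, where $\bY$ is uniform and independent of $-\bN$. So the same inequality holds with $R_1$ and $R_2$ exchanged. Adding the two inequalities gives
\[
\Big(1+\frac{c_0}{m}\Big)\big(R_1+R_2-2H(\bN)\big)\geq2l^2-\frac{2c_0(1+l^2)}{m},
\]
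which proves the proposition.

\end{document}
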